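# The Price of Triality: Computing the Dualities between Measure, Category and Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Smith proved that three notions of smallness for sets of recursive functions (effective measure 0, effective meagerness, and identifiability by a finite team) are carried to one another by permutations of the recursive functions. Their permutations are non effective. We ask which oracles can compute them.

An oracle computes a duality between measure and category exactly when it is high. The duality can then be chosen to be an isometry of Cantor space, so that it preserves classical measure and classical category. All three notions can be linked by isometries recursive in any generalized high oracle, but some high oracle links identifiability to neither of the others. Thus triality is strictly harder than duality. If the maps must translate programs, triality requires exactly the second jump.

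## 1 Introduction

A theorem saying that two notions of size are interchangeable invites the question of how well behaved the interchange can be. For the Sierpiński–Erdős duality on the reals, the known answers are negative. The map cannot be a homeomorphism, since homeomorphisms preserve the sets of the first category. Bartoszyński [Bar00] showed that on Cantor space it cannot be additive.

Freivalds and Smith moved the duality to the set $\mathcal R$ of $\{0,1\}$ valued recursive functions and added a third notion. Let $\mathcal N$, $\mathcal M$ and $\mathcal L$ consist of the subsets of $\mathcal R$ that are, respectively, of effective measure 0, effectively meager, and $EX$-identifiable by a finite team. A *duality* from one of these families, $\mathcal I$, to a different one, $\mathcal J$, is a permutation $F$ of $\mathcal R$ such that $E\in\mathcal I$ iff $F(E)\in\mathcal J$.

**Theorem 1** [FS97, Theorem 7, for teams] *There are dualities $\phi$ from $\mathcal L$ to $\mathcal M$, $\psi$ from $\mathcal M$ to $\mathcal N$ and $\eta$ from $\mathcal N$ to $\mathcal L$ such that $\eta\circ\psi\circ\phi$ is the identity.*

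We call such a triple a *triality*. The three families are defined by algorithms, so it is natural to ask how much non effectiveness the maps need. A map $F$ can be computed *on values*, by turning the graph of $f$ into the graph of $F(f)$. It can also be computed *on programs*, by turning any program for $f$ into a program for $F(f)$.

Recall that $A$ is *high* if $A'\ge_T\emptyset''$, and *generalized high* if $A'\ge_T(A\oplus\emptyset')'$. The two conditions agree for $A\le_T\emptyset'$.

**Theorem 2**

1. *An oracle computes a duality between $\mathcal M$ and $\mathcal N$ on values iff it is high.*
2. *Every generalized high oracle computes a triality on values, and every oracle that computes one is high. Below $\emptyset'$, therefore, exactly the high oracles do so.*
3. *Some high oracle computes, on values, no duality between $\mathcal L$ and either $\mathcal M$ or $\mathcal N$.*
4. *An oracle that computes a duality or a triality on values also computes one, between the same families, that consists of isometries of Cantor space.*
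5. *An oracle computes a triality on programs iff it computes $\emptyset''$. None of the dualities is computed on programs by $\emptyset'$.*

We know of no earlier study of the complexity of these maps. The sizes of identifiable sets were examined in [FFG+98]. The oracles relative to which $\mathcal R$ itself becomes small are studied in [Rup10, BBNN14, KST17] for measure and category, and in [AB91] for identification. Here the notions of smallness stay unrelativized, and only the map receives the oracle.

The closest work concerns oracles that list recursive objects. Jockusch [Joc72] proved that an oracle lists exactly the recursive sets iff it is high. Lempp, Miller, Nies and Soskova [LMNS23] studied lists that form maximal towers or ultrafilter bases. McDonald [McD26] treated, among others, unbounded and dominating lists of recursive functions. We strengthen Jockusch's theorem by showing that highness is already needed to list a set outside $\mathcal N$. It is not needed to list a set outside $\mathcal M$. This asymmetry gives our first lower bound.

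## 2 Technical Preliminaries

Fix an acceptable programming system $\varphi_0,\varphi_1,\dots$. A program is *good* if it computes a member of $\mathcal R$, and *bad* otherwise. The set of good programs is $\Pi^0_2$. Strings are binary, $\sqsubseteq$ is the prefix relation, and $f{\restriction}n$ is the prefix of $f$ of length $n$. An *isometry* is a permutation of the strings that preserves length and $\sqsubseteq$. It acts on $\{0,1\}^{\mathbb N}$, preserving distance, Lebesgue measure and Baire category.

Let $M_0,M_1,\dots$ be the standard list of inductive inference machines. We write $M_n(\sigma)$ for the latest conjecture made within $|\sigma|$ steps on input $\sigma$, or 0 if there is none. The set $EX(M_n)$ consists of those $f\in\mathcal R$ on which the conjectures converge to a program for $f$. Adapting a notion of [BB75], we say that $\sigma$ *locks* $M$ if $M(\tau)=M(\sigma)$ for all $\tau\sqsupseteq\sigma$. This is a $\Pi^0_1$ property, inherited by extensions.

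**Definition 1** *Let $E\subseteq\mathcal R$.*

1. *$E\in\mathcal N$ if some total recursive, rational valued martingale is unbounded along every $f\in E$.*
2. *$E\in\mathcal M$ if there are uniformly recursive maps $h_k$ on strings, with $\sigma\sqsubseteq h_k(\sigma)$, such that each $f\in E$ has, for some $k$, no prefix in the range of $h_k$.*
3. *$E\in\mathcal L$ if $E\subseteq EX(M_0)\cup\dots\cup EX(M_{k-1})$ for some $k$.*

Recursive real valued martingales give the same family $\mathcal N$ [DH10]. Each of the three families is an ideal that contains the singletons and omits $\mathcal R$ [FFG+98, Smi82]. Both $\mathcal N$ and $\mathcal M$ are closed under flipping a bit and under uniformly witnessed countable unions. So a witness for a set in either family effectively yields a witness for the set of all finite variants of its members.

For each family, the *rank* of $f\in\mathcal R$ is the least index of a witness (a martingale, a sequence $(h_k)$, or a single machine) that covers $f$. A set is in the family iff the rank is bounded on it. The oracle $\emptyset''$ decides whether an index is a witness and whether it covers a function given by a good program. Hence $\emptyset''$ computes ranks from programs.

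**Definition 2** *An oracle $A$ computes $F:\mathcal R\to\mathcal R$* on values *if a single oracle machine computes $F(f)$ from $A\oplus f$ for every $f\in\mathcal R$. It computes $F$* on programs *if there is a partial $A$-recursive $\theta$ with $\varphi_{\theta(e)}=F(\varphi_e)$ for every good $e$. To compute a duality is to compute both it and its inverse.*

Nothing is required on other inputs. In a triality, each inverse is the composition of the other two maps.

We use the limit lemma, the recursion theorem with parameters, and the following standard results (see [DH10]).

* **Domination** (Martin). If $A$ is not high, every total $A$-recursive function is exceeded infinitely often by some recursive function.
* **Jump inversion** (Friedberg). If $C\ge_TA'$, then $C\equiv_TB'$ for some $B\ge_TA$.
* **Basis theorems** (Jockusch and Soare). A nonempty subset of $\{0,1\}^{\mathbb N}$ that is $\Pi^0_1$ in $C$ has a member $X$ with $(C\oplus X)'\equiv_TC'$. If $D\not\le_TC$, it has a member $X$ with $D\not\le_TC\oplus X$.
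* **Generic cone avoidance.** If $D\not\le_TC$, then $\{X:D\le_TC\oplus X\}$ is of the first category.

An *$A$-list* is a uniformly $A$-recursive sequence all of whose terms belong to $\mathcal R$.

**Lemma 3**

1. *If $A'$ computes a sequence of programs for $f_0,f_1,\ldots\in\mathcal R$, then there is an $A$-list whose $i$th term is a finite variant of $f_i$. Hence some $A$-list contains every $f_i$.*
2. *If $A$ is high, some $A$-list contains all of $\mathcal R$. Moreover, $A'$ can find a program for any $f\in\mathcal R$ from an index of $f$ as an $A$-recursive function.*

Proof: Write the $i$th program as $\lim_se_{i,s}$, with $e_{i,s}$ recursive in $A$. On input $x$, find the least $s\ge x$ such that $\varphi_{e_{i,s}}(x)$ converges in $s$ steps, and output the minimum of that value and 1. The result is $f_i(x)$ for almost all $x$. Adding all finite variants of the terms completes (1).

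If $A$ is high, then $A'$ enumerates the good programs, so (1) applies. It can also test each good program for equality with a given total $A$-recursive function. ☒

## 3 Dualities That Are Isometries

All of our positive results come from one back-and-forth construction, which needs the following data.

**Definition 3** *A* ladder *for $\mathcal I$ is a family of functions $Z_{m,\sigma}\in\mathcal R$, indexed by numbers $m$ and strings $\sigma$, such that*

1. *$\sigma\sqsubseteq Z_{m,\sigma}$,*
2. *for each $m$, the* rung *$\{Z_{m,\sigma}:\sigma\text{ a string}\}$ belongs to $\mathcal I$, and*
3. *each set in $\mathcal I$ meets rung $m$ for only finitely many $m$.*

*An oracle $A$ computes the ladder if the family is an $A$-list.*

**Lemma 4** *If $A$ is high and computes ladders $Z$ for $\mathcal I$ and $Z'$ for $\mathcal J$, then some $A$-recursive isometry restricts to a duality from $\mathcal I$ to $\mathcal J$.*

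Proof: Let $X_0,X_1,\dots$ be an $A$-list of all of $\mathcal R$, and let $r$ and $r'$ be the ranks for $\mathcal I$ and $\mathcal J$. By Lemma 3, there are $A$-recursive approximations $r(i,s)\to r(X_i)$ and $r'(i,s)\to r'(X_i)$.

At the start of stage $s$, the isometry $F$ is defined on the strings of length at most $s$. Each number $j\le s$, in increasing order, is now allowed to *hold* a pair of functions. For $j=2i$, the first applicable rule is used.

* If $X_i{\restriction}s$ is a prefix of the first component of a pair held at this stage by a smaller number, then $j$ holds nothing.
* If $j$ held a pair at stage $s-1$ and $r(i,s)=r(i,s-1)$, then $j$ keeps that pair.
* Otherwise $j$ takes the pair $(X_i,\;Z'_{r(i,s),\,F(X_i\restriction s)})$.

For $j=2i+1$ the rules are symmetric. They refer to second components and to $r'$, and a newly taken pair is $(Z_{r'(i,s),\,F^{-1}(X_i\restriction s)},\;X_i)$.

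By induction, each held pair $(x,y)$ satisfies $F(x{\restriction}s)=y{\restriction}s$. By the first rule, the strings $x{\restriction}s$ are distinct for distinct holders. So we can extend $F$ to length $s+1$ in such a way that $F(x{\restriction}(s+1))=y{\restriction}(s+1)$ for all held pairs. At every other string $\sigma$ of length $s$, put $F(\sigma b)=F(\sigma)b$. This ends the stage.

Each $j$ eventually holds either nothing or a permanent pair. Suppose this is true of the numbers below $j=2i$. If $X_i$ is the first component of one of their permanent pairs, then $j$ eventually holds nothing. Otherwise the first rule eventually ceases to apply. Then $j$ acquires a permanent pair whose second component lies on rung $r(X_i)$ of $Z'$. Odd numbers are symmetric.

Thus every member of $\mathcal R$ occurs as a first component, and as a second component, of permanent pairs. Hence $F(\mathcal R)=\mathcal R$. Moreover, for every $x\in\mathcal R$,

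$$F(x)\text{ lies on rung }r(x)\text{ of }Z',\qquad\text{or}\qquad x\text{ lies on rung }r'(F(x))\text{ of }Z.$$

Given $E\in\mathcal I$, choose $n$ such that $r\le n$ on $E$ and $E$ meets no rung of $Z$ beyond $n$. Each member of $F(E)$ then lies on one of the rungs $0,\dots,n$ of $Z'$ or has $r'$-rank at most $n$. So $F(E)\in\mathcal J$. The converse is symmetric. ☒

**Lemma 5** *Every high $A$ computes ladders for $\mathcal N$ and for $\mathcal M$.*

Proof: Given $m$, the oracle $\emptyset''$ finds a witness covering all finite variants of the functions of rank at most $m$. It then finds a program for some $z_m\in\mathcal R$ that this witness does not cover. Every finite variant of $z_m$ has rank above $m$.

By Lemma 3, there is an $A$-list whose $m$th term is a finite variant of $z_m$. Obtain $Z_{m,\sigma}$ by overwriting the beginning of that term with $\sigma$. Rung $m$ consists of finite variants of $z_m$, so both conditions on rungs hold. ☒

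The family $\mathcal L$ is not closed under finite variation, so it needs another method. We let the construction receive advice about its own outcome. This use of the recursion theorem with a generalized high oracle goes back to Jockusch [Joc77].

**Lemma 6** *Every generalized high $A$ computes a ladder for $\mathcal L$.*

Proof: For a finite set $J$ and a string $\tau$, generate a sequence $\pi_{J,\tau}$ by starting with $\tau$ and repeating the following round. For each $j\in J$ in turn, replace the current string $\rho$ by the first $\rho'\sqsupseteq\rho$ with $M_j(\rho')\ne M_j(\rho)$; then append 0. Either the process gets stuck at a string that locks some $M_j$ with $j\in J$, or it produces a member of $\mathcal R$ on which all these machines diverge.

Let $E_J$ be the set of infinite sequences $\pi_{J,\tau}$ that have no prefix locking any $M_j$ with $j\in J$. One machine identifies $E_J$. On input $f$, it conjectures a program for $\pi_{J,\tau}$, where $\tau$ is the shortest prefix of $f$ for which no disagreement between $\pi_{J,\tau}$ and $f$ has yet been found. If $f\in E_J$ and $\pi_{J,\tau}\ne f$, a disagreement will be found, because a stuck string cannot be a prefix of $f$. So the machine converges to a correct program.

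Let $W_i^A$ be the $i$th $A$-r.e. set of strings. Define the *advice* $a(i,k)=(J,P)$ as follows.

* $J$ is the set of $j<k$ such that no string in $W_i^A$ locks $M_j$.
* For each other $j<k$, let $p_j$ be the conjecture of $M_j$ on the first enumerated string that locks it. Then $P$ is the set of those $p_j$ that compute total functions.

The advice is recursive in $(A\oplus\emptyset')'$. It therefore has an $A$-recursive approximation $a(i,k,s)$.

The *routine* for $(J,P)$ extends a current string in two phases. First, for each $p\in P$, it appends to the current string $\rho$ a bit different from $\varphi_p(|\rho|)$. Second, from the resulting string $\tau$, it generates $\pi_{J,\tau}$.

Given $i$, $k$ and $\sigma$, start from $\sigma$ and, at each stage $s$, perform one computation step of the routine for $a(i,k,s)$. Whenever the approximation changes, start the new routine from the current string. Enumerate every string that is ever current. By the recursion theorem, we can choose $i$, recursively in $k$ and $\sigma$, so that the set enumerated is $W_i^A$.

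The last routine to be started uses the true advice. Its first phase ends because the programs in $P$ are total. Its second phase never gets stuck, by the definition of $J$. So the union $Z_{k,\sigma}$ of the enumerated strings is an infinite sequence $\pi_{J,\tau}$. It belongs to $E_J$, because extensions of locking strings are locking. These functions form an $A$-list, and rung $k$ is contained in the union of $2^k$ sets $E_J$.

Finally, no $M_j$ with $j<k$ identifies $Z_{k,\sigma}$. If $j\in J$, the machine diverges. Otherwise it converges to $p_j$, which is either partial or was refuted in the first phase. Hence each set in $\mathcal L$ meets only finitely many rungs. ☒

**Corollary 7** *Every high oracle computes an isometric duality between $\mathcal M$ and $\mathcal N$. Every generalized high oracle computes a triality consisting of isometries.*

Proof: Combine Lemmas 4–6. For a triality, construct $\phi$ and $\psi$ and put $\eta=(\psi\circ\phi)^{-1}$. ☒

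## 4 Lower Bounds

We begin with the asymmetry between measure and category. The first lemma adapts the argument of Nies, Stephan and Terwijn [NST05] that a Schnorr random set which is not high is Martin-Löf random.

**Lemma 8** *If $A$ is not high, the terms of any $A$-list $Y_0,Y_1,\dots$ form a set in $\mathcal N$.*

Proof: Let $t(n)$ be the least $t$ such that, for each $i\le n$, some program $e\le t$ computes $Y_i{\restriction}(e+2n)$ within $t$ steps. Since each $Y_i$ is recursive, $t$ is a total $A$-recursive function. Choose a recursive $u$ with $u(n)\ge t(n)$ infinitely often.

Let $V_n$ be the set of binary strings $\varphi_e{\restriction}(e+2n)$, for $e\le u(n)$, that are computed within $u(n)$ steps. Then $\sum_{\rho\in V_n}2^{-|\rho|}\le2^{1-2n}$. Write $\mu(\rho\mid\sigma)$ for the probability that a random infinite extension of $\sigma$ extends $\rho$, and put

$$d(\sigma)=\sum_n2^n\sum_{\rho\in V_n}\mu(\rho\mid\sigma).$$

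The $n$th term is at most $2^{|\sigma|+1-n}$, so $d$ is a recursive real valued martingale. If $n\ge i$ and $u(n)\ge t(n)$, then $Y_i$ has a prefix $\rho\in V_n$, and $d(\rho)\ge2^n$. Thus $d$ is unbounded along every $Y_i$. ☒

Call a sequence $f_0,f_1,\dots$ in $\mathcal R$ *$\mathcal I$-Lusin* if each set in $\mathcal I$ contains $f_i$ for only finitely many $i$. The set of its terms is then not in $\mathcal I$.

**Lemma 9** *If $A$ is not high, there is a $B\ge_TA$, also not high, such that $B'$ computes programs for a sequence that is both $\mathcal M$-Lusin and $\mathcal L$-Lusin.*

Proof: We first obtain an unbounded family of recursive functions, an object of the kind studied in [McD26]. We then use its members as time bounds, as in Kurtz's construction of weakly generic sets [Kur83].

*Time bounds.* Take disjoint $\Sigma^0_2$ sets $I_0,I_1$ with no $\emptyset'$-recursive separating set. Consider the functions $\beta:\mathbb N\to\{0,1\}$ with $x\notin I_{\beta(x)}$ for all $x$. They form a nonempty class that is $\Pi^0_1$ in $\emptyset'$ and has no $\emptyset'$-recursive member. Choose a member $\beta$ with $\emptyset''\not\le_TA'\oplus\beta$.

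Write $x\notin I_b$ as $\forall n\,\exists t\,Q(b,x,n,t)$ with $Q$ recursive. Let $t_x(n)$ be the least $t$ with $Q(\beta(x),x,n,t)$. Each $t_x$ is total recursive, and $\beta$ computes programs for these functions.

No recursive $u$ dominates every $t_x$. If one did, then $\emptyset'$ could find, for each $x$, a pair $(b,c)$ with $\forall n\,\exists t\le u(n)+c\;Q(b,x,n,t)$. The map $x\mapsto b$ would be a $\emptyset'$-recursive member of the class. Consequently the increasing functions $v_i(n)=n+\max\{t_x(m):x\le i,\ m\le n\}$ have this property:

(∗) For every recursive $u$ and almost every $i$, we have $v_i(n)\ge u(n)$ for infinitely many $n$.

*Prefixes.* Say that $\sigma$ *settles* $M$ if either $M$ identifies no function extending $\sigma$, or no extension of $\sigma$ locks $M$. Every string has an extension that settles $M$. Indeed, if $\rho$ locks $M$, then $M$ identifies at most one function extending $\rho$, so $\rho0$ or $\rho1$ settles $M$.

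By Baire category, there is a sequence $\xi$ such that every machine is settled by a prefix of $\xi$, and $\emptyset''\not\le_TA'\oplus\beta\oplus\xi$. Choose $B\ge_TA$ with $B'\equiv_TA'\oplus\beta\oplus\xi$. Then $B$ is not high.

*The sequence.* Let $D_0,D_1,\dots$ be the r.e. sets of strings, and let $D_j[t]$ be the part enumerated in $t$ steps. Build $f_i$ bit by bit, starting from $\xi{\restriction}i$. At a string $\rho$ of length $n$, choose the least $j\le n$ such that $D_j[v_i(n)]$ contains an extension of $\rho$ but no prefix of $\rho$. Append the next bit of the first such extension enumerated. If there is no such $j$, append 0. The oracle $B'$ computes programs for the $f_i$.

Each $j$ is chosen only finitely often. Once the smaller numbers have stopped being chosen, a choice of $j$ is repeated, with the same target string, until a prefix of the current string appears in $D_j$. After that $j$ is never chosen. It follows that $f_i$ has a prefix in $D_j$ whenever $D_j[v_i(n)]$ contains an extension of $f_i{\restriction}n$ for infinitely many $n$.

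*Verification.* It suffices to consider two kinds of sets $E$.

* If $E\in\mathcal M$ is witnessed by $(h_k)$, let $\sigma$ be empty and let $H_k$ be the range of $h_k$.
* If $E=EX(M)$, let $\sigma\sqsubseteq\xi$ settle $M$. If $M$ identifies no extension of $\sigma$, then $f_i\notin E$ for $i\ge|\sigma|$ and we are done. Otherwise let $H_k=\{\rho b:|\rho|\ge k,\ b\in\{0,1\},\ M(\rho b)\ne M(\rho)\}$.

In both cases $H_k=D_{j(k)}$ for a recursive function $j$. Every string extending $\sigma$ has an extension in $H_k$, and a function with a prefix in every $H_k$ lies outside $E$.

Let $u(n)$ be the least $t$ such that, for all $k\le n$, every string of length $n$ extending $\sigma$ has an extension in $D_{j(k)}[t]$. This function is recursive. By (∗), almost every $f_i$ has a prefix in every $H_k$, and so lies outside $E$. ☒

**Theorem 10** *If a duality $F$ from $\mathcal M$ to $\mathcal N$ is computed on values by $A$, or on programs by $A'$, then $A$ is high.*

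Proof: Suppose not, and take $B$ and $f_0,f_1,\dots$ from Lemma 9. Some $B$-list contains every $F(f_i)$. In the first case, apply Lemma 3 to the $f_i$ and then apply $F$ to the resulting list. In the second, translate the programs and then apply Lemma 3. By Lemma 8, $\{F(f_i):i\in\mathbb N\}\in\mathcal N$. But $\{f_i:i\in\mathbb N\}\notin\mathcal M$, a contradiction. ☒

This argument does not distinguish $\mathcal M$ from $\mathcal L$. For that purpose we simulate a diagonalization with finitely many moves against an oracle to which we have no access.

Fix a $\emptyset'$-recursive enumeration of $\emptyset''$, and let $s(a)$ be the stage at which $a$ enters, if it does. For $x=(a_1,\dots,a_n)$, let $\ell(x)$ be the largest $\ell\le n$ with $a_1,\dots,a_\ell\in\emptyset''$. One should think of $\ell(x)$ as the number of moves made. The next lemma arranges that each move is made just when a prescribed computation converges.

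**Lemma 11** *Suppose $A$ is not high and $w_1,\dots,w_n$ are partial $A'$-recursive functions on $\mathbb N^n$. Then there is an $x=(a_1,\dots,a_n)$ such that*

1. *$w_i(x)$ is defined and less than $s(a_i)$ for $1\le i\le\ell(x)$, and*
2. *if $\ell(x)<n$, then $w_{\ell(x)+1}(x)$ is undefined.*

Proof: We use induction on $n$, the case $n=0$ being empty. If $w_1(x)$ is undefined for some $x$ with $a_1\notin\emptyset''$, take that $x$.

Otherwise, fix $y\in\mathbb N^{n-1}$. Consider the set of $a$ such that $w_1(a,y)$ is defined and $a$ has not entered $\emptyset''$ by stage $w_1(a,y)$. This set is r.e. in $A'$ and contains the complement of $\emptyset''$. Since $\emptyset''\not\le_TA'$, it also contains an element of $\emptyset''$. The oracle $A'$ can search for such an element $\alpha(y)$.

Now apply the induction hypothesis to the functions $y\mapsto w_i(\alpha(y),y)$ for $2\le i\le n$. For the resulting $y$, take $x=(\alpha(y),y)$. ☒

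We also need a routine movable marker construction.

**Lemma 12** *Let $m:\mathbb N\to\mathbb N\cup\{\infty\}$ be such that the relation $i<m(x)$ is $\Sigma^0_2$. There are uniformly partial recursive $\{0,1\}$ valued functions $\chi_x$ and a $\emptyset'$-recursive function $e(x,y)$ such that*

1. *no $\varphi_i$ with $i<m(x)$ is a total extension of $\chi_x$,*
2. *if $m(x)<\infty$, the domain of $\chi_x$ is cofinite, and*
3. *if $y\ge m(x)$, then $e(x,y)$ is a program for the extension $g_x$ of $\chi_x$ by zeros.*

Proof: Choose a recursive $c$ with $c(x,i,0)=0$ and $c(x,i,t+1)\in\{c(x,i,t),\,t+1\}$, such that $c(x,i,t)$ is unbounded in $t$ iff $i\ge m(x)$.

We define $\chi_x$ on column $i$, that is, on the numbers $\langle i,q\rangle$. At stage $t$, if the column is still open, let $z=\langle i,c(x,i,t)\rangle$. Assign 0 to every $\langle i,q\rangle\ne z$ with $q\le t$. If $\varphi_i(z)$ converges in $t$ steps, give $\chi_x(z)$ a different value, assign 0 to the rest of the column, and close the column.

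If $i<m(x)$ and $\varphi_i$ is total, the column is eventually closed. This gives (1). Each column has at most one undefined point, and none if $i\ge m(x)$. This gives (2).

Each column contains at most one 1, and $\emptyset'$ can determine whether and where it occurs. The program $e(x,y)$ uses a table of this information on the columns below $y$, and runs $\chi_x$ on the others. This gives (3). ☒

**Theorem 13** *If a duality $F$ from $\mathcal M$ or $\mathcal N$ to $\mathcal L$ is computed on values by $A$, or on programs by $A'$, then $A$ is high.*

Proof: Let $G(g)=F(g\oplus0^\infty)$, and let $H(h)$ be the sequence of values of $F^{-1}(h)$ at even arguments. Both maps take $\mathcal R$ into $\mathcal R$, both are computed in the same sense as $F$, and $H(G(g))=g$. The set $\{g\oplus0^\infty:g\in\mathcal R\}$ lies in $\mathcal M\cap\mathcal N$. So some team $M_0,\dots,M_{k-1}$ identifies $G(\mathcal R)$.

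Assume that $A$ is not high. Put $n=2k+1$, and let $x$ range over coded $n$-tuples.

*Case 1: computation on values.* The property "$\ell(x)$ is even" is recursive in $\emptyset''$, so it has the form $\exists y\,Q(x,y)$ with $Q$ in $\Pi^0_2$. Let $m(x)$ be the least such $y$, or $\infty$ if there is none, and apply Lemma 12. By the low basis theorem we may enlarge $A$, without changing the degree of $A'$, so that it uniformly computes total $\{0,1\}$ valued extensions $X_x$ of the $\chi_x$.

Run the machine for $G$ on $X_x$, and feed its finite or infinite output to the team. Put $p$ into $C(x)$ if both of the following hold.

* The program $p$ is the final conjecture of some member of the team.
* The machine for $H$, with its input supplied by running $p$, produces no value that conflicts with $\chi_x$.

These conditions are $\Sigma^0_2$ in $A$. So $C(x)$ is uniformly r.e. in $A'$, and $|C(x)|\le k$.

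If $\ell(x)$ is even, then $X_x\in\mathcal R$, and $C(x)$ contains a good program, namely one for $G(X_x)$. If $\ell(x)$ is odd, every $p\in C(x)$ is bad, since otherwise $H(\varphi_p)$ would be a recursive extension of $\chi_x$.

Let $w_{2i-1}(x)=0$ if $C(x)$ has at least $i$ elements. Let $w_{2i}(x)=0$ if it has at least $i$ bad elements. Leave these values undefined otherwise, and take $x$ from Lemma 11.

If $\ell(x)=2i$, then $C(x)$ has $i$ bad elements and a good one, so $w_{2i+1}(x)$ is defined. If $\ell(x)=2i-1$, then $C(x)$ has at least $i$ elements, all bad, so $i\le k$ and $w_{2i}(x)$ is defined. Both outcomes contradict Lemma 11(2).

*Case 2: computation on programs.* Let $\gamma$ and $\delta$ be the partial $A'$-recursive translations for $G$ and $H$. Let $C(e)$ consist of the defined values $\delta(p)$, where $p$ is the final conjecture of a member of the team on $\varphi_{\gamma(e)}$. These sets are uniformly r.e. in $A'$. For good $e$, the set $C(e)$ has at most $k$ elements, contains a program for $\varphi_e$, and depends only on the function $\varphi_e$.

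For $x=(a_1,\dots,a_n)$, put $y_0=0$ and, when defined, $y_i=s(a_{2i-1})$. Let $m(x)=\max\{y_i:2i\le\ell(x)\}$. The relation $j<m(x)$ is r.e. in $\emptyset'$, so Lemma 12 applies. Write $C_i=C(e(x,y_i))$, and define partial functions as follows.

* $w_{2i-1}(x)$ is the maximum of $y_{i-1}$ and the first $i$ distinct elements enumerated into $C_{i-1}$.
* $w_{2i}(x)=0$ if $C_i$ has at least $i$ elements below $y_i$.

Take $x$ from Lemma 11. Whenever $1\le2i-1\le\ell(x)$, we have $y_{i-1}\le w_{2i-1}(x)<y_i$. Hence $m(x)=y_{\lfloor\ell(x)/2\rfloor}$.

If $\ell(x)=2i$, then $C_i$ has $i$ elements below $y_i=m(x)$. It also contains a program for $g_x$, which is at least $m(x)$ by Lemma 12(1). So $w_{2i+1}(x)$ is defined, a contradiction.

If $\ell(x)=2i-1$, then $e(x,y_{i-1})$ and $e(x,y_i)$ both compute $g_x$. So $C_i=C_{i-1}$, and this set has $i$ elements below $y_i$. Thus $i\le k$ and $w_{2i}(x)$ is defined, again a contradiction. ☒

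**Corollary 14** *For distinct $\mathcal I,\mathcal J\in\{\mathcal N,\mathcal M,\mathcal L\}$, the following are equivalent.*

1. *$A$ computes a duality from $\mathcal I$ to $\mathcal J$ on values.*
2. *$A$ is high and computes ladders for $\mathcal I$ and $\mathcal J$.*
3. *Some $A$-recursive isometry restricts to a duality from $\mathcal I$ to $\mathcal J$.*

Proof: By Lemma 4, only the implication from (1) to (2) needs proof. Theorems 10 and 13 show that $A$ is high. Inverting the duality $F$ if necessary, assume $\mathcal I\ne\mathcal L$. Lemma 5 gives a ladder $Z$ for $\mathcal I$.

Given $m$ and $\sigma$, search for a $\tau$ with $\sigma\sqsubseteq F(Z_{m,\tau})$, and put $Z'_{m,\sigma}=F(Z_{m,\tau})$. The search ends, because any sufficiently long prefix of $F^{-1}(\sigma0^\infty)$ will serve as $\tau$. Since $F$ is a duality, $Z'$ is a ladder for $\mathcal J$. ☒

Corollaries 7 and 14 prove parts 1, 2 and 4 of Theorem 2.

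## 5 Duality Without Triality

By the proof of Lemma 6, a generalized high oracle can supply each inference machine with a recursive function that the machine fails to identify. We now show that a high oracle may be unable to do so.

The construction uses the partial splitting trees of Sacks [Sac61], with coding into the jump (compare [Coo73]). The additional observation is that an inference machine can carry out the usual walk along a splitting tree.

**Theorem 15** *There is a high $A$ such that every $A$-list $Y_0,Y_1,\dots$ satisfies $Y_n\in EX(M_n)$ for some $n$.*

Proof: A *tree* is given by a root string and a partial recursive procedure that assigns to a node two incompatible extensions, its successors. The nodes are the strings generated from the root in this way. A node is *terminal* if the procedure diverges on it; $\emptyset'$ can decide this. A set $A$ is *on* the tree if infinitely many nodes are prefixes of $A$.

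Let $S$ be a tree, $\tau$ a node of $S$, and $\Psi$ a Turing functional. The *splitting subtree* $S'$ has root $\tau$. The successors of a node $\rho$ are the first pair found of nodes of $S$ that extend $\rho$ and on which $\Psi$ gives different values at a common argument.

To these data we associate an inference machine. On input $f$ it starts at $\tau$. Whenever the successors of its current node appear, it moves to the one that agrees with $f$ at the splitting argument, if there is one. At a node $\rho$ it conjectures the following program: on input $t$, search for a node of $S$ extending $\rho$ on which $\Psi(t)$ converges, and output that value.

Suppose that $A$ is on $S$ and $\Psi^A=f$ is total. We use two observations.

(a) If $A$ is on $S'$, the walk on input $f$ produces longer and longer prefixes of $A$. Hence $A\le_Tf$.

(b) If $A$ extends a terminal node $\rho$ of $S'$, the walk ends at $\rho$. The final conjecture is total, because $A$ is on $S$. It agrees with $f$, because $S$ contains no splitting above $\rho$. So the machine identifies $f$.

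Let $\Phi_0,\Phi_1,\dots$ be the Turing functionals with two arguments. Given $S$, $\tau$ and $e$, the recursion theorem effectively provides an $n$ such that $M_n$ outputs the same sequence of conjectures as the machine associated with $S$, $\tau$ and $\Psi=\Phi_e(n,\cdot)$. Write $\mathrm{Sp}(S,\tau,e)$ for the splitting subtree for this $\Psi$.

We build $A=\bigcup_s\alpha_s$. At the start of stage $s$ we have a list of trees $S_0,\dots,S_k$. Each has $\alpha_s$ as a node, and the nodes of each are nodes of its predecessor. Initially $\alpha_0$ is empty and the list contains only the full binary tree $S_0$. Stage $s$ has three steps.

1. Append $S_{k+1}=\mathrm{Sp}(S_k,\alpha_s,k)$.
2. If $\alpha_s$ is terminal in some tree on the list, replace the first such tree by a copy of its predecessor, and delete all later trees.
3. Let $\alpha_{s+1}$ be the first or the second successor of $\alpha_s$ in the last tree, according to whether or not $s\in\emptyset''$.

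The oracle $A\oplus\emptyset'$ can retrace the construction and read off $\emptyset''$. So $A$ is high, and in particular not recursive.

Every position on the list stabilizes. Once $S_e$ has its final value, the next stage appends a splitting subtree of it, and position $e+1$ is never deleted afterwards. That subtree is replaced at most once, because a copy is never the first tree in which a string is terminal. The set $A$ is on every final tree.

Now let $Y_n=\Phi_e^A(n,\cdot)$ be an $A$-list. Consider the splitting subtree appended to the final $S_e$, and the number $n$ used to define it. If this subtree were never replaced, (a) would give $A\le_TY_n$, which is impossible because $Y_n$ is recursive. So it is replaced, and (b) gives $Y_n\in EX(M_n)$. ☒

Here and in the next section we use the set

$$U=\bigcup_n\{f\in EX(M_n):0^n1\sqsubseteq f\}.$$

A single machine identifies $U$, by reading $n$ from the input and then simulating $M_n$.

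**Corollary 16** *The oracle of Theorem 15 computes an isometric duality between $\mathcal M$ and $\mathcal N$, but it computes no duality involving $\mathcal L$ on values.*

Proof: The first claim follows from Corollary 7. If the second failed, then by Corollary 14 the oracle would compute a ladder $Z$ for $\mathcal L$. For each $m$, apply Theorem 15 to $Y_n=Z_{m,0^n1}$. It follows that $U$ meets every rung, although $U\in\mathcal L$. ☒

This proves part 3 of Theorem 2.

## 6 Applications

We first determine the exact cost of translating programs, which is part 5 of Theorem 2.

**Theorem 17** *An oracle $B$ computes a triality on programs iff $B\ge_T\emptyset''$. For $B\ge_T\emptyset'$, the same equivalence holds for each single duality.*

Proof: The oracle $\emptyset'$ is generalized high, so it computes a triality on values. By Lemma 3(2), $\emptyset''$ computes that triality on programs.

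If $B\ge_T\emptyset'$, then $B\equiv_TA'$ for some $A$. By Theorems 10 and 13, such a $B$ computes a duality on programs only if $B\ge_T\emptyset''$. It remains to show that if $B$ computes a translation $\theta$ for a duality $\eta$ from $\mathcal N$ to $\mathcal L$, then $B\ge_T\emptyset'$. Suppose not.

Since $\eta^{-1}(U)\in\mathcal N$, there is a $z\in\mathcal R$ with no finite variant in $\eta^{-1}(U)$. We claim that for each $n$, some finite variant $z'$ of $z$ satisfies $0^n1\sqsubseteq\eta(z')$.

Fix $f\in\mathcal R$ with $0^n1\sqsubseteq\eta(f)$. Let $p(a)$ be a program that, on input $t$, outputs $z(t)$ if $a$ enters $\emptyset'$ within $t$ steps, and outputs $f(t)$ otherwise. The set

$$\{a:0^n1\sqsubseteq\varphi_{\theta(p(a))}\}$$

is recursive in $B$ and contains the complement of $\emptyset'$. So it also contains some $a\in\emptyset'$, and $z'=\varphi_{p(a)}$ proves the claim.

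By searching through the finite variants of $z$, the oracle $B$ therefore computes a program $q(n)$ for a function in $\mathcal R$ that extends $0^n1$ and lies outside $U$. This function is not in $EX(M_n)$.

Let $M_{n(a)}$ wait until $a$ enters $\emptyset'$, say at step $t$. From then on, let it conjecture the program that dovetails all programs $e\le t$ not yet seen to contradict the input. This machine identifies every member of $\mathcal R$ that has a program at most $t$; the method is from [FW79]. Hence $q(n(a))>t$ whenever $a$ enters $\emptyset'$ at step $t$. So $\emptyset'\le_TB$, a contradiction. ☒

Freivalds and Smith applied triality to obtain Lusin sets for the three notions by a single argument [FS97, Theorems 14–16]. These existence statements turn out to differ in computational content.

**Theorem 18** *The jump $A'$ computes programs for an $\mathcal N$-Lusin sequence iff $A$ is high. There is an $A$ that is not high whose jump computes programs for a sequence that is both $\mathcal M$-Lusin and $\mathcal L$-Lusin.*

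Proof: If $A$ is high, take the functions $z_m$ from the proof of Lemma 5. The converse follows from Lemmas 3 and 8. The second assertion is Lemma 9 applied to a recursive oracle. ☒

## 7 Directions for Further Research

By Corollary 14, the oracles that compute a triality on values are exactly the high oracles that compute a ladder for $\mathcal L$. We have identified this class with a jump class only below $\emptyset'$. Does every member of it compute a generalized high set?

For a duality between $\mathcal M$ and $\mathcal N$ computed on programs by $B$, Theorem 17 shows that $B\ge_T\emptyset''$ is sufficient and that $B\oplus\emptyset'\ge_T\emptyset''$ is necessary. We do not know whether $B$ must compute $\emptyset'$.

Finally, the proof of Theorem 13 relies on convergence to a single program. It would be interesting to know whether a duality between category and behaviorally correct team identification also requires a high oracle.
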